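\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nonlinear Stochastic Gradient Descent against an Adversary:\\ Exact Regret Rates under Symmetric Heavy-tailed Noise}
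\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under symmetric gradient noise, SGD with sign, quantization, normalization or clipping minimizes a fixed smooth cost without any moment assumption. We ask which nonlinearity is best when the cost is convex and chosen by an adversary in every round, and how far it is from the best algorithm. We answer both questions up to absolute constants, for independent, identically distributed symmetric noise of unknown law. Among all odd nonlinearities and step-sizes chosen in advance, even time-varying ones, the best worst-case regret over $T$ rounds is $\Theta(T^{2/3})$ in dimension one and $\Theta(T/\log T)$ in every higher dimension. The latter rate is attained by a logarithmic variant of clipping. Among all algorithms, the minimax regret is $\Theta(\sqrt{T}\log T/\log\log T)$, with constants independent of the dimension. The upper bound holds in high probability and uses no information about the noise, while the lower bound holds even if the noise law is known. Finally, if the noise is symmetric with tail index $p\in[0,2)$ but not identically distributed, the minimax regret is $\Theta(T^{2/(2+p)})$. In comparison, the state of the art is $T^{1/p}$, for unbiased noise with a bounded moment of order $p\in(1,2]$.
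\end{abstract}

\section{Introduction}

Online convex optimization is the standard model of learning from a stream that need not be stationary \citep{zinkevich}. In round $t$, a learner selects a point $x_t$ in a convex set $\X\subset\R^d$ and an adversary selects a convex cost $f_t$. Performance is measured by the regret
\begin{equation}\label{eq:regret}
R_T(u)\triangleq\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad R_T\triangleq\sup_{u\in\X}R_T(u).
\end{equation}
We assume that the only feedback is one noisy subgradient $y_t=g_t+z_t$, where $g_t\in\partial f_t(x_t)$. If the noise is unbiased with a bounded moment of order $p\in(1,2]$, the optimal regret is of order $T^{1/p}$ \citep{liu}. This guarantee becomes empty as $p\to1$.

For a \emph{fixed} smooth cost, \citet{armacki} show that noise symmetry removes the need for moments. They study the update $x_{t+1}=x_t-\alpha_t\Psi(y_t)$, where $\Psi$ is a black-box bounded nonlinearity, and obtain non-convex rates whose exponent depends on neither the noise nor $\Psi$. Their method is online in the sense that it uses one gradient per step and no preset horizon. Their analysis rests on the denoised nonlinearity
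\[
\Phi(g)\triangleq\E\,\Psi(g+z),
\]
which under symmetric noise satisfies $\ip{\Phi(g)}{g}>0$ for $g\ne0$.

Using one gradient per step is exactly what \eqref{eq:regret} demands, so it is natural to ask whether these methods also have small regret. Positivity of $\ip{\Phi(g)}{g}$ is no longer enough. The best comparator depends on a sum of different gradients, so their relative sizes and directions must be preserved, and $\Phi$ has to be close to a \emph{scalar multiple of the identity}. This conflicts with the boundedness of $\Psi$, which is what controls the tails. We therefore ask:
\begin{quote}
\emph{Under symmetric noise without moments, what is the smallest regret that a black-box nonlinearity can guarantee, and what is the smallest regret that any algorithm can guarantee?}
\end{quote}
Table~\ref{tab:comp} summarizes the answers.

\begin{table}[!ht]
\caption{Regret with one noisy subgradient per round. Every $\Theta$ stands for matching upper and lower bounds, in the worst case over costs, feasible sets and noise laws of a given scale. ``Predetermined'' refers to Assumption~\ref{as:nonlin}.}
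\label{tab:comp}
\centering\footnotesize
\begin{tabular}{llll}
\toprule
Work & Noise & Methods & Regret\\
\midrule
\citet{zhangcutkosky} & unbiased, moment $p\in(1,2]$ & clipping-based & $\widetilde{\mathcal O}(T^{1/p})$\\
\citet{liu} & unbiased, moment $p\in(1,2]$ & all & $\Theta(T^{1/p})$\\
\midrule
Theorem~\ref{thm:fixed} & i.i.d., symmetric & predetermined, $d=1$ & $\Theta(T^{2/3})$\\
Theorem~\ref{thm:fixed} & i.i.d., symmetric & predetermined, $d\ge2$ & $\Theta(T/\log T)$\\
Theorems~\ref{thm:upper} and~\ref{thm:lower} & i.i.d., symmetric & all & $\Theta\big(\sqrt T\frac{\log T}{\log\log T}\big)$\\
Theorem~\ref{thm:noniid} & symmetric, tail index $p\in[0,2)$ & all & $\Theta(T^{2/(2+p)})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Literature Review.} Nonlinear stochastic approximation under symmetric noise goes back to \citet{polyak}. The black-box framework is due to \citet{jakovetic}. \citet{armacki} established high-probability guarantees for it, and \citet{armacki2} improved the non-convex rate to $\widetilde{\mathcal O}(t^{-1/2})$. Another line of work exploits symmetry through medians or medoids \citep{puchkin,kornilov,vukovic}. All of these results concern a fixed cost, and the median-based ones need several samples of the same gradient, which are unavailable in \eqref{eq:regret}. That a distortion of gradient magnitudes can prevent convergence is known from the counterexamples of \citet{reddi} and \citet{karimireddy} for particular methods. Theorem~\ref{thm:fixed} instead optimizes over all nonlinearities.

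The closest regret bounds are those of \citet{zhangcutkosky}, who obtain $\widetilde{\mathcal O}(T^{1/p})$ in high probability on unbounded domains, and \citet{liu}, who shows that classical methods attain the optimal rate $T^{1/p}$ on bounded ones. \citet{aggarwal} treats dynamic regret. These works require $p>1$ and do not use symmetry, so their assumptions and ours are incomparable. Where both apply, the rates in Theorems~\ref{thm:upper} and~\ref{thm:noniid} are polynomially better for every $p<2$.

Several ideas in our proofs come from elsewhere. Symmetric noise leaves the phase of a characteristic function unchanged near zero, a fact used for deconvolution by \citet{delaigle}. Empirical characteristic functions were applied to heavy-tailed mean estimation by \citet{bahmani}. Playing two no-regret learners against each other follows \citet{freund}, and constructing hard priors from polynomials follows \citet{lepski}. The logarithm in $T/\log T$ has the same origin as in the almost additive maps of \citet{ribe} and \citet{kalton}. We analyze projected random walks through the duality of \citet{siegmund}.

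\paragraph{Contributions.}
\begin{enumerate}
\item We determine the best regret of projected nonlinear SGD with predetermined odd nonlinearities. It is $\Theta(T^{2/3})$ for $d=1$ and $\Theta(T/\log T)$ for $d\ge2$. Both rates are attained by horizon-tuned members of the class of \citet{armacki}, whereas every fixed member has linear regret even under Gaussian noise.
\item We determine the minimax regret over all algorithms, $\Theta(\sqrt T\log T/\log\log T)$. Thus the light-tailed rate $\sqrt T$ is unattainable, and not knowing the noise law costs only a constant factor. The main new tool is a family of nonlinearities that contains a nearly unbiased mixture, together with a way of using this mixture without identifying it.
\item We determine the minimax regret when the noise law may change between rounds. Without a tail bound it is linear, so identical distribution is essential for the first two results.
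\end{enumerate}

\paragraph{Paper Organization.} Section~\ref{sec:framework} describes the methods, Section~\ref{sec:main} states the guarantees and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\Pi_\X$ for the Euclidean projection, $\delta_x$ for a point mass and $*$ for convolution. For a bounded function $H$ and a symmetric law $P$, we have $(H*P)(g)=\E_{z\sim P}H(g+z)$, and this function is odd if $H$ is. The relation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$. Throughout, $T\ge16$ and $\ell_T\triangleq\log T/\log\log T$.

\section{Proposed Framework}\label{sec:framework}

The methods involve a bound $D$ on the diameter of $\X$, a bound $G$ on the subgradients and a noise scale $S\ge G$, all specified in Section~\ref{subsec:prelim}. Translating if necessary, we assume $0\in\X$.

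\paragraph{Predetermined Nonlinearities.} Starting from a deterministic $x_1\in\X$, projected nonlinear SGD performs the update
\begin{equation}\label{eq:update}
x_{t+1}=\Pi_\X\big(x_t-\alpha_t\Psi_t(y_t)\big).
\end{equation}

\begin{assump}\label{as:nonlin}
The maps $\Psi_t:\R^d\to\R^d$ are odd and Borel measurable. They and the step-sizes $\alpha_t\ge0$ may depend on $t,T,d,D,G,S$, but not otherwise on the observations, the noise law or the set $\X$.
\end{assump}

This covers every nonlinearity of \citet{armacki}, with arbitrary schedules of thresholds, as well as linear SGD and non-monotone maps. Two choices will turn out to be optimal.
\begin{enumerate}
\item \emph{Smooth clipping}, for $d=1$: $\Psi(y)=M\tanh(y/M)$, with $M=ST^{1/6}$. It is bounded by $C=M$.
\item \emph{Logarithmic clipping}, for $d\ge2$: $\Psi(y)=y\,\calN(\|y\|)$, where $m=\frac12\log T$, $r_1=2Se^{m-1}$ and
\[
\calN(r)=\begin{cases}1,&r\le2S,\\ 1-\frac1m\log\frac r{2S},&2S\le r\le r_1,\\ \frac{r_1}{mr},&r\ge r_1.\end{cases}
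\]
Here $\calN$ is non-increasing and $r\calN(r)$ is non-decreasing and bounded by $C=S\sqrt T/m$.
\end{enumerate}

\paragraph{Learned Nonlinearities.} Our second method works in epochs. For $N=1,2,4,\dots$, an epoch consists of rounds $N+1,\dots,2N$ and uses the following objects. Let $n$ be the least positive integer with $(n+1)!\ge8^{n+1}N$, so that $n\lesssim\ell_T$ whenever $N\le T$. For $j\in[2n]$, set
\begin{equation}\label{eq:nodes}
\vartheta_j=\frac{(2j-1)\pi}{2n},\qquad s_j=\sin\vartheta_j,\qquad w_j=\frac{(-1)^{j+1}}{4n\sin^2(\vartheta_j/2)}.
\end{equation}
These form a rule for differentiating at zero, with $\sum_j|w_j|=n$ (Fact~\ref{fact:riesz}). From the past observations, define for $\theta,\xi\in\R^d$
\[
\widehat c(\theta)=\frac1N\sum_{t=1}^N\cos\ip{\theta}{y_t},\qquad
\tau(\xi)=\min\Big\{r\in\{G,2G,4G,\dots\}:\ \widehat c(s_j\xi/r)\ge\tfrac12\text{ for all }j\Big\}.
\]
Since $\cos1>1/2$, we have $\tau(\xi)\le G+2\max_{t\le N}|\ip{\xi}{y_t}|$.

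Now let $\xi$ be a standard Gaussian vector and let $J$ be an independent index, equal to $j$ with probability $|w_j|/n$. These are only integration variables. We write $\sE$ for integration over $(\xi,J)$ with the data held fixed, and $\|\cdot\|_q$ for the corresponding $L^q$ norm. Put
\[
\theta=\frac{s_J\xi}{\tau(\xi)},\qquad W=\frac{n\sign(w_J)\,\tau(\xi)}{\widehat c(\theta)},\qquad C=\|W\|_4.
\]
Let $\B$ be the closed ball of radius $G$ around zero. For $v,v'\in\B$, define the nonlinearity
\begin{equation}\label{eq:family}
\Psi(y;v,v')=\sE\big[\xi\,W\sin\ip{\theta}{y}\cos\ip{\theta}{v}\cos\ip{\theta}{v'}\big].
\end{equation}

The method maintains a probability measure $\pi$ on $\X\times\B$ and a probability measure $\rho$ on $\B$. They play a zero-sum game whose payoff in round $t$ is
\begin{equation}\label{eq:payoff}
L_t(\pi,\rho)=\iint\ip{u-x_t}{\Psi(y_t;v,v')}\,d\pi(u,v)\,d\rho(v').
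\end{equation}
Both players run online gradient descent, on the following square-integrable functions of $(\xi,J)$:
\[
\iota(\pi)=\int\Big(\frac{\ip{\xi}{u}}D,\,1\Big)\cos\ip{\theta}{v}\,d\pi(u,v),\qquad
\iota(\rho)=\int\cos\ip{\theta}{v'}\,d\rho(v').
\]
The procedure is given in Algorithm~\ref{alg:learned}. Its objectives are continuous on weakly compact sets of measures, so minimizers exist and can be selected measurably.

\begin{algorithm}[!ht]
\caption{Online Learning with Learned Nonlinearities}
\label{alg:learned}
\begin{algorithmic}[1]
\REQUIRE Set $\X$, diameter bound $D$, subgradient bound $G$;
\STATE Play $x_1=0$ and observe $y_1$;
\FOR{$N=1,2,4,\dots$}
\STATE Build \eqref{eq:family} from $y_1,\dots,y_N$, set $\alpha=1/(DC\sqrt N)$, $\pi_{N+1}=\delta_{(0,0)}$, $\rho_{N+1}=\delta_0$;
\FOR{$t=N+1,\dots,2N$}
\STATE Play $x_t=\int u\,d\pi_t(u,v)$ and observe $y_t$;
\STATE $\pi_{t+1}\in\argmin_\pi\big\{\alpha L_t(\pi,\rho_t)+\frac12\|\iota(\pi)-\iota(\pi_t)\|_2^2\big\}$;
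\STATE $\rho_{t+1}\in\argmin_\rho\big\{-\alpha L_t(\pi_t,\rho)+\frac12\|\iota(\rho)-\iota(\rho_t)\|_2^2\big\}$;
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}\label{sec:main}

Subsection~\ref{subsec:prelim} lists the assumptions. Subsection~\ref{subsec:main} treats identically distributed noise and Subsection~\ref{subsec:beyond} allows its law to change.

\subsection{Preliminaries}\label{subsec:prelim}

Let $\F_t$ be the $\sigma$-algebra generated by everything that precedes the draw of $z_t$, including $x_t$, $f_t$ and $g_t$. In particular, the adversary may react to all past noise.

\begin{assump}\label{as:cost}
The set $\X$ is convex and compact, with diameter at most $D$. Each $f_t$ is convex, and $g_t\in\partial f_t(x_t)$ satisfies $\|g_t\|\le G$.
\end{assump}

\begin{assump}\label{as:noise}
Each $z_t$ is independent of $\F_t$ and has the same law $P$, which is invariant under $z\mapsto-z$. The number $S\ge G$ satisfies $P(\|z\|>S)\le1/10$.
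\end{assump}

\begin{remark}
Every symmetric law satisfies Assumption~\ref{as:noise} for some $S$, so the last condition only fixes the unit of measurement. We need neither moments nor a density.
\end{remark}

By a \emph{linear instance} we mean one in which $\X$ is a segment, $G=S$ and $f_t=\ip{g_t}{\cdot}$, with the $g_t$ drawn independently before the game starts. Our minimax lower bounds use only such instances. The next lemma makes precise what regret asks of a nonlinearity.

\begin{lemma}\label{lm:linear}
Let Assumptions~\ref{as:cost} and~\ref{as:noise} hold. Suppose that $\|\Psi\|\le C$ and that, for some scalars $a>0$ and $b\ge0$, we have $\|\Phi(g)-ag\|\le b$ whenever $\|g\|\le G$. Then \eqref{eq:update}, with $\Psi_t=\Psi$ and $\alpha_t=D/(C\sqrt T)$, satisfies for any $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
R_T\lesssim\frac Da\Big(C\sqrt{T\log(2/\beta)}+bT\Big).
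\]
\end{lemma}

\subsection{Main Results}\label{subsec:main}

We first observe that no single bounded nonlinearity has sublinear regret, even under light tails.

\begin{proposition}\label{prop:linear}
Let $\X=[-1,1]$, let the noise be standard Gaussian, let $\Psi_t=\Psi$ be bounded, odd and measurable, and let $\alpha_t\to0$. Then there are independent linear costs with $|g_t|\le1$ and a point $u\in\X$ such that \eqref{eq:update} satisfies $\liminf_{T}\E R_T(u)/T>0$.
\end{proposition}

The nonlinearity must therefore change with time or with the horizon. Our first theorem determines how much this can achieve.

\begin{theorem}\label{thm:fixed}
Let $\mathcal R_d(T)=T^{2/3}$ for $d=1$ and $\mathcal R_d(T)=T/\log T$ for $d\ge2$.
\begin{enumerate}
\item Let Assumptions~\ref{as:cost} and~\ref{as:noise} hold. Run \eqref{eq:update} with $\alpha_t=D/(C\sqrt T)$, using smooth clipping if $d=1$ and logarithmic clipping if $d\ge2$. Then, for any $\beta\in(0,1)$, with probability at least $1-\beta$,
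\[
R_T\lesssim DS\,\mathcal R_d(T)\sqrt{\log(2/\beta)}.
\]
\item For every method \eqref{eq:update} satisfying Assumption~\ref{as:nonlin}, there are a linear instance satisfying Assumptions~\ref{as:cost} and~\ref{as:noise} and a point $u\in\X$ such that
\[
\E R_T(u)\gtrsim DS\,\mathcal R_d(T).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The jump between $d=1$ and $d=2$ has a geometric cause. On the line the derivative of $\Phi$ at zero is automatically a scalar, and only the cubic term distorts the gradient. In the plane, a nonlinearity that saturates shrinks the radial direction more than the tangential one, which distorts already the linear term. The best one can do is to spread this distortion evenly over $\log T$ dyadic scales.
\end{remark}

\begin{remark}
For given $T$ and $d$, the lower bound chooses among two noise laws if $d=1$, and among seven noise laws and three segments if $d\ge2$. Each law has a symmetric density that is positive around zero, as required by \citet{armacki}. For $d\ge2$ it matters that $\Psi_t$ is a black box, chosen without reference to $\X$. A map tailored to a known segment would reduce the problem to $d=1$.
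\end{remark}

Next we turn to Algorithm~\ref{alg:learned}. To undo the noise one would like to divide by its characteristic function $\varphi$. However, $\varphi$ cannot be estimated, because the adversary can make the gradients look like additional symmetric noise. The function $\widehat c$ estimates only the product of $\varphi$ with a factor contributed by past gradients. The family \eqref{eq:family} is built so that one of its mixtures cancels this factor.

\begin{lemma}\label{lm:key}
Let Assumptions~\ref{as:cost} and~\ref{as:noise} hold, let $\Lambda\ge4$ and consider an epoch with $N\ge800\Lambda$. Let $\mu=\frac1N\sum_{t\le N}\delta_{g_t}$. On an $\F_{N+1}$-measurable event of probability at least $1-2e^{-\Lambda}$, we have $\|\Psi(y;v,v')\|\le C\lesssim nS$ for all $y,v,v'$, and
\begin{equation}\label{eq:key}
\sup_{g,v\in\B}\Big\|\E_{z\sim P}\int\Psi(g+z;v,v')\,d\mu(v')-g\Big\|\lesssim nS\sqrt{\Lambda/N}.
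\end{equation}
\end{lemma}

The measure $\mu$ is unknown to the learner. But $\Psi$ is symmetric in $(v,v')$, so \emph{either} player of the game \eqref{eq:payoff} could make the gradient estimate nearly unbiased by playing $\mu$, whatever the opponent does. It therefore suffices that both players compete with $\mu$, and neither has to find it.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:cost} and~\ref{as:noise} hold. For any $d$, $T$ and $\beta\in(0,1)$, Algorithm~\ref{alg:learned} satisfies, with probability at least $1-\beta$,
\[
R_T\lesssim DS\sqrt{T\log(2/\beta)}\;\frac{\log T}{\log\log T}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $d$ and every $T$ larger than an absolute constant, there is a law $P$ satisfying Assumption~\ref{as:noise} with the following property. For any randomized algorithm, even one that knows $P$ and $\X$, there are a linear instance with noise law $P$ and a point $u\in\X$ such that
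\[
\E R_T(u)\gtrsim DS\sqrt T\;\frac{\log T}{\log\log T}.
\]
\end{theorem}

\begin{remark}
Integrating over $\beta$, the two theorems show that the minimax expected regret for $G=S$ is of exact order $DS\sqrt T\,\ell_T$. Algorithm~\ref{alg:learned} uses neither $T$, $\beta$ nor $S$. It does involve Gaussian integrals and optimization over measures, and we make no claim about its running time.
\end{remark}

\begin{remark}\label{rmk:single}
As is usual in minimax bounds, the hard laws in Theorems~\ref{thm:fixed} and~\ref{thm:lower} depend on $T$. The proof of Theorem~\ref{thm:lower} also gives a single law with Cauchy tails under which every algorithm has worst-case regret $\gtrsim DS\sqrt{T\ell_T}$ for all large $T$.
\end{remark}

\subsection{Beyond Identically Distributed Noise}\label{subsec:beyond}

For a fixed cost, \citet{armacki} note that the noise law may vary with time, for instance within a finite family. We now measure the effect of this relaxation on the regret.

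\begin{assump}\label{as:noniid}
Conditionally on $\F_t$, the law of $z_t$ is symmetric. For some $p\in[0,2)$ and $S\ge G$, we have $\Pro(\|z_t\|>r\mid\F_t)\le\frac1{10}(S/r)^p$ for all $r\ge S$.
\end{assump}

\begin{theorem}\label{thm:noniid}
Let Assumptions~\ref{as:cost} and~\ref{as:noniid} hold. Run \eqref{eq:update} with joint clipping at level $S+ST^{1/(2+p)}$ and $\alpha_t=D/(ST^{2/(2+p)})$. Then, for every $u\in\X$,
\[
\E R_T(u)\lesssim\frac{DS}{2-p}\,T^{2/(2+p)}.
\]
Conversely, for every algorithm there are a linear instance satisfying both assumptions and a point $u\in\X$ with $\E R_T(u)\gtrsim DS\,T^{2/(2+p)}$.
\end{theorem}

\begin{remark}
The lower bound switches between only two noise laws. For $p=0$ each of them satisfies Assumption~\ref{as:noise}, yet no algorithm has sublinear regret. For every $p$, ordinary clipping is optimal in this model and learning the nonlinearity does not improve the rate.
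\end{remark}

\section{Conclusion}\label{sec:conclusion}

We determined the regret attainable under symmetric noise without moments. A nonlinearity chosen in advance gives at best $T^{2/3}$ on the line and $T/\log T$ in higher dimensions. Learning the nonlinearity gives $\sqrt T\log T/\log\log T$, which no algorithm can improve. If the noise law can change between rounds, the optimal rate is $T^{2/(2+p)}$ and depends on the tails again. Two questions remain open: whether the rate of Theorem~\ref{thm:upper} can be attained in time polynomial in $d$ and $T$, and how the minimax regret depends on $G$ and the noise scale when they are of different orders.

\appendix

\section{Introduction}

Appendix~\ref{app:facts} collects four standard tools and Appendix~\ref{app:proofs} contains the proofs. All upper bounds start from the convexity inequality $R_T(u)\le\sum_t\ip{g_t}{x_t-u}$. Rescaling the decisions and the observations preserves our classes of methods, so in the lower bounds we take $D=2$ and fix a convenient value of $G=S$.

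\section{Useful Facts}\label{app:facts}

\begin{fact}[\citealp{zinkevich}]\label{fact:ogd}
Consider projected online gradient descent with step-size $\alpha$ on a closed convex subset of a Hilbert space, of diameter at most $D_0$. For any sequence of at most $N$ linear losses with gradients of norm at most $G_0$, its regret against every point of the set is at most $D_0^2/(2\alpha)+\alpha G_0^2N/2$.
\end{fact}

\begin{fact}[\citealp{pinelis}, Theorem~3.5]\label{fact:pinelis}
A sum of at most $N$ martingale differences in a Hilbert space, each of norm at most $b$, has norm at most $b\sqrt{2N\Lambda}$ with probability at least $1-2e^{-\Lambda}$.
\end{fact}

In particular, let $e_t$ be at most $N$ martingale differences with $\|e_t\|\le2C$, and let $x_t\in\X$ be predictable. Applying Fact~\ref{fact:pinelis} to $\sum\ip{e_t}{x_t}$ and to $\sum e_t$ gives, with probability at least $1-4e^{-\Lambda}$,
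\begin{equation}\label{eq:mart}
\sup_{u\in\X}\sum_t\ip{e_t}{x_t-u}\le6DC\sqrt{N\Lambda}.
\end{equation}

\begin{fact}\label{fact:riesz}
The numbers \eqref{eq:nodes} satisfy $\sum_j|w_j|=n$ and, for every $a\in\R$,
\[
\Big|\sum_jw_j\sin(s_ja)-a\Big|\le\frac{n|a|^{n+1}}{(n+1)!}.
\]
\end{fact}
\begin{proof}
The interpolation formula of \citet{riesz} states that $Q'(0)=\sum_jw_jQ(\vartheta_j)$ for every trigonometric polynomial $Q$ of degree at most $n$. Taking $Q(\vartheta)=\sin n\vartheta$ gives the first claim. Taking $Q(\vartheta)=q(\sin\vartheta)$ gives $q'(0)=\sum_jw_jq(s_j)$ for every algebraic polynomial $q$ of degree at most $n$. Apply this to the Taylor polynomial of $s\mapsto\sin(sa)$, whose remainder on $[-1,1]$ is at most $|a|^{n+1}/(n+1)!$.
\end{proof}

\begin{fact}\label{fact:twopoint}
Consider two linear instances on $[-1,1]$, labeled $\pm$, in which the pairs $(g_t,y_t)$ are i.i.d.\ and $\E_\pm g_t=\pm\bar g$ with $\bar g>0$. Suppose the Kullback--Leibler divergence between the two laws of $y_1$ is at most $1/(2T)$. Then any algorithm has $\E_\pm R_T(\mp1)\ge\bar gT/2$ for one of the two signs.
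\end{fact}
\begin{proof}
By Pinsker's inequality, the two laws of $(y_1,\dots,y_T)$ are within $1/2$ in total variation, so $|\E_+x_t-\E_-x_t|\le1$. Since $g_t$ is independent of $x_t$, the two expected regrets add up to $\bar g\sum_t(2+\E_+x_t-\E_-x_t)\ge\bar gT$.
\end{proof}

\section{Missing Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:fixed}}

We prove Lemma~\ref{lm:linear} and the upper bounds first. We then give a general criterion for large regret, and deduce Proposition~\ref{prop:linear} and the lower bounds from it.

\begin{proof}[Proof of Lemma~\ref{lm:linear}]
The vectors $e_t=\Phi(g_t)-\Psi(y_t)$ are martingale differences of norm at most $2C$, and
\[
a\sum_t\ip{g_t}{x_t-u}\le\sum_t\ip{\Psi(y_t)}{x_t-u}+\sum_t\ip{e_t}{x_t-u}+DbT.
\]
The first sum is at most $DC\sqrt T$ by Fact~\ref{fact:ogd}. For the second, use \eqref{eq:mart} with $\Lambda=\log(4/\beta)$.
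\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}, part 1]
For smooth clipping, $\Phi$ is odd and $|\Phi'''|\le\sup|\Psi'''|=2/M^2$. Since $M\ge S$, we have $a\triangleq\Phi'(0)\ge0.9/\cosh^2(1)\ge1/3$. By Taylor's formula, Lemma~\ref{lm:linear} applies with $b=S^3/(3M^2)$. Both $C\sqrt T$ and $bT$ are at most $ST^{2/3}$.

For logarithmic clipping, write $\calN_\pm=\calN(\|z\pm g\|)$. By symmetry of the noise,
\[
\Phi(g)=\tfrac12\E\big[\Psi(z+g)-\Psi(z-g)\big]=\E\Big[g\,\frac{\calN_++\calN_-}2+z\,\frac{\calN_+-\calN_-}2\Big].
\]
The function $\calN$ is continuous, is constant on $[0,2S]$ and satisfies $|\calN'(r)|\le1/(mr)$ almost everywhere. Hence, for $\|g\|\le S$,
\[
|\calN_\pm-\calN(\|z\|)|\le\frac{S}{m\max\{2S,\|z\|-S\}}\le\frac{2S}{m(\|z\|+S)}.
\]
It follows that $\|\Phi(g)-ag\|\le2S/m$, where $a=\E\,\calN(\|z\|)\ge0.9$. Lemma~\ref{lm:linear} applies, and both $C\sqrt T$ and $bT$ are at most $2ST/m$.
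\end{proof}

For the lower bounds we take $G=S=2$. Let $\chi$ denote truncation to $[-2,2]$ and fix $\epsilon>0$. Given a unit vector $v$ and a symmetric law $P$, we say that $(v,P)$ \emph{misleads} an odd map $\Psi$ if the following holds. There is a random vector $g$ with $\|g\|\le2$, independent of $z\sim P$, such that $\eta=\chi(\ip{v}{\Psi(g+z)})$ satisfies
\begin{equation}\label{eq:mislead}
\E\ip{v}{g}\ge\epsilon\qquad\text{and}\qquad\E\eta\le\frac1{120}\Big(\E\eta^2+\sqrt{\E\eta^2/T}\Big).
\end{equation}
In words, the cost favors the point $-v$, but the drift toward it is too small relative to the fluctuations.

\begin{lemma}\label{lm:mislead}
Suppose $(v,P)$ misleads $\alpha_t\Psi_t$ in at least $T'$ of the rounds $t\in[T]$. Then, on the segment $\X=[-v,v]$ with noise law $P$, there are independent linear costs and a point $u\in\X$ with $\E R_T(u)\ge\epsilon T'/24$.
\end{lemma}

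\begin{proof}
We may assume $\ip{v}{x_1}\ge0$, since otherwise we can reverse the signs of all gradients and iterates. In the misled rounds draw $g_t$ as in \eqref{eq:mislead}, and in the others let $g_t=0$. The variables $\eta_t=\chi(\ip{v}{\alpha_t\Psi_t(y_t)})$ are independent. They all satisfy the second inequality in \eqref{eq:mislead}, because $\E\eta_t=0$ when $g_t=0$.

Set $X_t=1+\ip{v}{x_t}$. Then $X_1\ge1$, $X_{t+1}=\Pi_{[0,2]}(X_t-\eta_t)$ and $\E R_T(-v)=\sum_t\E\ip{v}{g_t}\,\E X_t$. It therefore suffices to show that $\Pro(X_t\ge1/4)\ge1/6$ for every $t\le T$.

Fix $t$ and run time backwards, setting $Y_0=1/4$ and $Y_j=Y_{j-1}+\eta_{t-j}$. Let $\sigma$ be the first $j$ such that $Y_j\notin(0,2]$ or $j=t-1$, and note that $Y_\sigma\in(-2,4]$. For $a\in(0,2]$, the inequality $X_{k+1}\ge a$ is equivalent to $X_k\ge a+\eta_k$. Hence $X_t\ge1/4$ is equivalent to $X_{t-\sigma}\ge Y_\sigma$. The latter holds whenever $Y_\sigma\le1$: either $Y_\sigma\le0$, or $\sigma=t-1$ and $X_1\ge1$.

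Let $V=\E\sum_{j\le\sigma}\E[\eta_{t-j}^2]$ and $A=\E\sum_{j\le\sigma}(\E\eta_{t-j})_+$. By \eqref{eq:mislead}, Cauchy--Schwarz and Jensen, $A\le(V+\sqrt V)/120$. Since $-2<Y_{j-1}-2\le0$ for $j\le\sigma$, optional stopping gives
\[
16\ge\E(Y_\sigma-2)^2\ge V-4A\ge V-(V+\sqrt V)/30.
\]
Thus $V\le25$ and $A\le1/4$. Optional stopping also gives $\E Y_\sigma\le1/4+A\le1/2$. Markov's inequality for $Y_\sigma+2\ge0$ now yields $\Pro(Y_\sigma>1)\le5/6$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
The function $\Phi$ is odd, bounded and real analytic. If $\Phi(g)/g$ is constant on $(0,1]$, then $\Phi$ is linear and hence zero, and we take $g=1$. Otherwise, choose $a,b\in(0,1]$ with $\Phi(a)/a<\Phi(b)/b$. The zero-mean law on $\{a,-b\}$ has $\E\Phi(g)<0$, and we increase the weight of $a$ slightly. In both cases $\epsilon\triangleq\E g>0$ and $\E\Phi(g)\le0$. Thus $\alpha_t\Psi$ is misled as soon as $\alpha_t\sup|\Psi|\le2$, and Lemma~\ref{lm:mislead} applies.
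\end{proof}

To prove part 2 of the theorem, we exhibit a list of at most 21 pairs $(v,P)$ such that \emph{every} odd map is misled by one of them, with $\epsilon\gtrsim\mathcal R_d(T)/T$. One pair then misleads $\alpha_t\Psi_t$ in at least $T/21$ rounds, and Lemma~\ref{lm:mislead} gives the result. Below, $\epsilon\le1/4$.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}, part 2, for $d=1$]
Let $r=T^{1/6}$ and let $Q$ be the law on $\mathbb Z$ with $Q(k)\propto e^{-|k|/r}$. With $\kappa=2\cosh(1/r)-2\ge r^{-2}$, we have
\begin{equation}\label{eq:geom}
Q(k+1)+Q(k-1)-2Q(k)=\kappa\big(Q(k)-\mathbf 1\{k=0\}\big).
\end{equation}
This is immediate for $k\ne0$, and holds for $k=0$ because both sides sum to zero. Let $U$ be uniform on $[-\frac12,\frac12]$. We use $v=1$ and the two laws
\[
P_\lambda=U*\big((1-\lambda)\delta_0+\lambda Q\big),\qquad\lambda\in\{1/20,1/10\},
\]
which satisfy Assumption~\ref{as:noise}.

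Suppose that neither misleads $\Psi$. Put $\psi=\chi\circ\Psi$, $F=\psi*U$, $F_Q=F*Q$ and $\phi_\lambda=\psi*P_\lambda=(1-\lambda)F+\lambda F_Q$. All these functions are odd. Consider the two gradient laws for which $|g|$ is uniform on $\{1,2\}$ and
\[
\Pro(g=1)-\Pro(g=-1)=\epsilon\mp\tfrac14,\qquad\Pro(g=2)-\Pro(g=-2)=\pm\tfrac18.
\]
Both have mean $\epsilon$ and the same value $V_\lambda=\E\eta^2$. Since \eqref{eq:mislead} fails for both signs,
\begin{equation}\label{eq:fail1}
\epsilon\phi_\lambda(1)>\tfrac18\big|\phi_\lambda(2)-2\phi_\lambda(1)\big|+\tfrac1{120}\sqrt{V_\lambda/T}.
\end{equation}
Let $A=\max_\lambda\phi_\lambda(1)>0$. We bound $F(1)-F_Q(1)$ and $F_Q(1)$ in terms of $\epsilon A$.

By \eqref{eq:geom} and $F_Q(0)=0$, we have $\kappa(F_Q(1)-F(1))=F_Q(2)-2F_Q(1)$. Since $F_Q=19\phi_{1/10}-18\phi_{1/20}$, inequality \eqref{eq:fail1} gives $|F(1)-F_Q(1)|\lesssim r^2\epsilon A$.

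By oddness of $F$, we have $F_Q(1)=\frac12\sum_k(Q(k-1)-Q(k+1))F(k)$. Moreover, $|Q(k-1)-Q(k+1)|\lesssim Q(k-1)/r$, and Jensen's inequality gives $V_\lambda\ge\frac1{40}\sum_kQ(k-1)F(k)^2$. By Cauchy--Schwarz and \eqref{eq:fail1}, $|F_Q(1)|\lesssim\sqrt{V_\lambda}/r\lesssim\epsilon A\sqrt T/r$.

Altogether, $A\le|F_Q(1)|+|F(1)-F_Q(1)|\lesssim T^{1/3}\epsilon A$. This is impossible if $\epsilon$ is a sufficiently small absolute multiple of $T^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}, part 2, for $d\ge2$]
Pairs of numbers denote vectors in the first two coordinates of $\R^d$. Let $a_0=(1,1)$ and define
\[
\begin{array}{c|cccc}
i&v_i&a_i&b_i^+&b_i^-\\ \hline
1&(1,0)&(0,1)&(2,0)&(0,0)\\
2&(0,1)&(1,0)&(0,2)&(0,0)\\
3&(1,1)/\sqrt2&(1,-1)/2&(1,1)&(0,2)
\end{array}
\]
so that $\ip{v_i}{a_i}=0$ and $\ip{v_i}{a_0}\ge1$.

\emph{Step 1: a doubling identity.} Let $F_1,F_2$ be bounded odd real functions and let $F_3=F_1+F_2$. Expanding the six differences shows that, for every $r$,
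\begin{equation}\label{eq:double}
F_3(2ra_0)-2F_3(ra_0)=\sum_{i=1}^3\sum_\pm\pm\big[F_i(rb_i^\pm+2ra_i)-F_i(rb_i^\pm)\big].
\end{equation}
Let $K=\lceil\frac12\log_2T\rceil$. Define the symmetric law $Q_i^\pm$ as follows: draw $r$ uniformly from $\{1,2,4,\dots,2^{K-1}\}$, draw $k$ uniformly from $[r]$, and multiply $x=rb_i^\pm+(2k-1)a_i$ by a uniform sign. By oddness, $(F_i*Q_i^\pm)(a_i)=\frac12\E[F_i(x+a_i)-F_i(x-a_i)]$, and these differences telescope in $k$. Dividing \eqref{eq:double} by $2r$ and summing over the $K$ values of $r$, we obtain
\begin{equation}\label{eq:telescope}
2^{-K}F_3(2^Ka_0)-F_3(a_0)=K\sum_{i=1}^3\big(F_i*Q_i^+-F_i*Q_i^-\big)(a_i).
\end{equation}

\emph{Step 2: the noise laws.} Let $Q_0$ be uniform on $\{\pm(2^K-1)a_0\}$, let $\bar Q$ be the average of the seven laws $Q_0,Q_i^\pm$, and let $U$ be uniform on the unit ball. Put
\[
\bar P=\tfrac9{10}\,U*\sum_{k\ge0}10^{-k}\bar Q^{*k},\qquad
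P_0=\tfrac9{10}U+\tfrac1{10}\bar P*Q_0,\qquad
P_i^\pm=\tfrac9{10}U+\tfrac1{10}\bar P*Q_i^\pm.
\]
The seven laws $P_0,P_i^\pm$ satisfy Assumption~\ref{as:noise}, and their average is $\frac9{10}U+\frac1{10}\bar P*\bar Q=\bar P$. Our list consists of the 21 pairs $(v_i,P)$, with $P$ one of these seven laws.

\emph{Step 3: consequences of not being misled.} Suppose that no pair misleads $\Psi$, and let $\psi_i=\chi(\ip{v_i}{\Psi})$. For the pair $(v_i,P)$, generate $g$ by drawing one of $a_0,\dots,a_3$ uniformly and multiplying it by a random sign. The sign has mean $4\epsilon$ for $a_0$, mean $\pm1$ for $a_i$, and mean zero for the other two vectors. Then $\E\ip{v_i}{g}\ge\epsilon$, and $\E\eta^2$ equals $V_{i,P}\triangleq\frac14\sum_{j=0}^3(\psi_i^2*P)(a_j)$. Since \eqref{eq:mislead} fails for both choices of $\pm$,
\[
\epsilon(\psi_i*P)(a_0)>\tfrac14\big|(\psi_i*P)(a_i)\big|+\tfrac1{120}\Big(V_{i,P}+\sqrt{V_{i,P}/T}\Big).
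\]
In particular, all 21 numbers $(\psi_i*P)(a_0)$ are positive. Their sum is $7A$, where $A\triangleq\sum_i(\psi_i*\bar P)(a_0)>0$, so each is at most $7A$. Writing $q=\psi_1^2+\psi_2^2$, we conclude that for all $i$, $j$ and $P$,
\begin{equation}\label{eq:fail2}
|(\psi_i*P)(a_i)|\lesssim\epsilon A,\qquad(q*P)(a_j)\lesssim\min\{\epsilon A,\ T\epsilon^2A^2\}.
\end{equation}

\emph{Step 4: the contradiction.} Truncation breaks the linear relation among the $\psi_i$, which we restore as follows. For $i=1,2$, let $H_i=\psi_i\mathbf 1\{q<4\}$, and let $H_3=H_1+H_2$. Where $q<4$, none of the three truncations is active. Where $q\ge4$, we have $|\psi_i|\le q/2$. Hence
\begin{equation}\label{eq:trunc}
|\psi_1-H_1|,\quad|\psi_2-H_2|,\quad|\psi_3-H_3/\sqrt2|\ \le\ q/2,\qquad H_3^2\le2q.
\end{equation}
Apply \eqref{eq:telescope} to $F_i=H_i*\bar P$. We have $F_i*Q_i^+-F_i*Q_i^-=10(H_i*P_i^+-H_i*P_i^-)$. By \eqref{eq:fail2} and \eqref{eq:trunc}, the right-hand side of \eqref{eq:telescope} is therefore $\lesssim K\epsilon A$ in absolute value. Next, Jensen's inequality and the definition of $P_0$ give
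\[
F_3(2^Ka_0)^2\le2(q*\bar P)(2^Ka_0)\le40(q*P_0)(a_0)\lesssim T\epsilon^2A^2.
\]
Since $2^K\ge\sqrt T$, it follows that $|F_3(a_0)|\lesssim K\epsilon A$. Using \eqref{eq:trunc} and \eqref{eq:fail2} once more,
\[
A\le\big(1+2^{-1/2}\big)F_3(a_0)+\tfrac32(q*\bar P)(a_0)\lesssim K\epsilon A.
\]
This is impossible if $\epsilon$ is a sufficiently small absolute multiple of $1/\log T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

For any scalar function $Z$ of $(\xi,J)$, Cauchy--Schwarz gives
\begin{equation}\label{eq:bessel}
\|\sE[\xi Z]\|=\sup_{\|a\|=1}\sE[\ip{a}{\xi}Z]\le\|Z\|_2.
\end{equation}
This is the reason why the bounds do not depend on $d$.

\begin{proof}[Proof of Lemma~\ref{lm:key}]
\emph{Step 1: the scale.} By Hoeffding's inequality, with probability at least $1-e^{-N/800}\ge1-e^{-\Lambda}$, at most $N/8$ of the indices $t\le N$ have $\|z_t\|>S$. We work on this event. Let
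\[
\varrho(\xi)^2=\frac1N\sum_{t\le N:\,\|z_t\|\le S}\ip{\xi}{y_t}^2.
\]
For $|s|\le1$ we have $\widehat c(s\xi/r)\ge\frac34-\varrho^2/(2r^2)$, and hence $\tau\le\max\{G,2\sqrt2\varrho\}$. The vectors $y_t$ in the sum have norm at most $2S$, so Minkowski's inequality gives $\|\varrho\|_5\lesssim S$ and $\|\tau\|_5\lesssim S$. By \eqref{eq:bessel} and $|W|\le2n\tau$, we get $\|\Psi\|\le\|W\|_2\le C\lesssim nS$.

\emph{Step 2: the estimation error.} For $\omega\in\R^d$, let
\[
\varphi(\omega)=\E\cos\ip{\omega}{z},\qquad h(\omega)=\int\cos\ip{\omega}{v}\,d\mu(v),\qquad\Delta(\omega)=\varphi(\omega)h(\omega)-\widehat c(\omega).
\]
Symmetry of the noise gives
\begin{equation}\label{eq:sym}
\E_z\cos\ip{\omega}{g+z}=\varphi(\omega)\cos\ip{\omega}{g},\qquad\E_z\sin\ip{\omega}{g+z}=\varphi(\omega)\sin\ip{\omega}{g}.
\end{equation}
For a deterministic $\omega$, the quantity $N\Delta(\omega)$ is thus a sum of $N$ martingale differences bounded by $2$. By Fact~\ref{fact:pinelis}, $(\E|\Delta(\omega)|^\Lambda)^{1/\Lambda}\lesssim\sqrt{\Lambda/N}$.

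The frequency $\theta$ depends on the data through $\tau$, so we control all possible values of $\tau$ at once. Let $\gamma(r)=\min\{r/S,S/r\}$ and
\[
\Gamma^4=\sum_{r\in\{G,2G,4G,\dots\}}\gamma(r)\,\sE\big[\Delta(s_J\xi/r)^4\big].
\]
The weights $\gamma(r)$ sum to at most $4$, and the frequencies $s_J\xi/r$ do not depend on the data. Minkowski's inequality in $L^{\Lambda/4}$ therefore gives $(\E\Gamma^\Lambda)^{1/\Lambda}\lesssim\sqrt{\Lambda/N}$. By Markov's inequality, $\Gamma\lesssim\sqrt{\Lambda/N}$ with probability at least $1-e^{-\Lambda}$. On the intersection of the two events, Cauchy--Schwarz yields
\begin{equation}\label{eq:est}
\|\tau\Delta(\theta)\|_2^2\le\sE\big[\tau^4/\gamma(\tau)\big]^{1/2}\,\sE\big[\gamma(\tau)\Delta(\theta)^4\big]^{1/2}\le\sE\big[S\tau^3+\tau^5/S\big]^{1/2}\,\Gamma^2\lesssim\frac{S^2\Lambda}N.
\end{equation}

\emph{Step 3: the bias.} By \eqref{eq:sym} and $\varphi h=\widehat c+\Delta$,
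\[
\E_z\int\Psi(g+z;v,v')\,d\mu(v')=\sE\Big[\xi\,n\sign(w_J)\,\tau\,\Big(1+\frac{\Delta(\theta)}{\widehat c(\theta)}\Big)\sin\ip{\theta}{g}\cos\ip{\theta}{v}\Big].
\]
Since $\widehat c(\theta)\ge1/2$, inequalities \eqref{eq:bessel} and \eqref{eq:est} show that the term containing $\Delta$ has norm $\lesssim nS\sqrt{\Lambda/N}$. By the product-to-sum formula, the remaining term equals
\[
\frac12\sum_\pm\sE\Big[\xi\,\tau\sum_jw_j\sin\frac{s_j\ip{\xi}{g\pm v}}\tau\Big].
\]
By Fact~\ref{fact:riesz} and $\tau\ge G$, the scalar multiplying $\xi$ differs from $\ip{\xi}{g\pm v}$ by at most $nG|\ip{\xi}{g\pm v}/G|^{n+1}/(n+1)!$. We have $\|g\pm v\|\le2G$, and the standard Gaussian moment of order $2n+2$ is at most $2^{n+1}(n+1)!$. The $L^2$ norm of this error is thus at most
\[
nG\sqrt{8^{n+1}/(n+1)!}\le nG/\sqrt N.
\]
Finally, $\frac12\sum_\pm\sE[\xi\ip{\xi}{g\pm v}]=g$, so \eqref{eq:bessel} gives \eqref{eq:key}.
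\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix an epoch with $N<T$ and a number $\Lambda\ge4$. Sums over $t$ run from $N+1$ to $\min\{2N,T\}$. We claim that, with probability at least $1-8e^{-\Lambda}$,
\begin{equation}\label{eq:epoch}
\sup_{u\in\X}\sum_t\ip{g_t}{x_t-u}\lesssim nDS\sqrt{N\Lambda}.
\end{equation}
If $N<800\Lambda$, this follows from the trivial bound $DGN$. Otherwise we condition on $\F_{N+1}$ and work on the event of Lemma~\ref{lm:key}. Denote the left-hand side of \eqref{eq:key} by $b$.

\emph{Step 1: both players have small regret.} Writing $\iota(\pi)=(\iota_1(\pi),\iota_2(\pi))$, we have
\[
L_t(\pi,\rho)=\sE\Big[\big(D\iota_1(\pi)-\ip{\xi}{x_t}\iota_2(\pi)\big)\,\iota(\rho)\,W\sin\ip{\theta}{y_t}\Big].
\]
Thus $L_t$ is linear in $\iota(\pi)$ and in $\iota(\rho)$. The two updates of Algorithm~\ref{alg:learned} are projected gradient steps on the images of $\iota$, which are convex and compact, with diameter at most $2\sqrt2$.

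Recall that $|\iota(\rho)|\le1$ and $\|\ip{\xi}{a}\|_4=3^{1/4}\|a\|$. The gradient in $\iota(\pi)$ is $(D,-\ip{\xi}{x_t})\,\iota(\rho_t)W\sin\ip{\theta}{y_t}$, whose norm is at most $(1+\sqrt3)^{1/2}DC\le2DC$ by H\"older's inequality. The gradient in $\iota(\rho)$ has norm at most
\[
\Big\|\int\ip{\xi}{u-x_t}\cos\ip{\theta}{v}\,d\pi_t(u,v)\Big\|_4\,\|W\|_4\le2DC.
\]
By Fact~\ref{fact:ogd}, each player has regret at most $6DC\sqrt N$. Compare the minimizing player with $\delta_u\otimes\mu$ and the maximizing player with $\mu$. Adding the two inequalities gives, for all $u\in\X$,
\begin{equation}\label{eq:game}
\sum_tL_t(\pi_t,\mu)-\sum_tL_t(\delta_u\otimes\mu,\rho_t)\le12DC\sqrt N.
\end{equation}

\emph{Step 2: identifying the two sums.} Let $\E_t=\E[\,\cdot\mid\F_t]$ and put
\[
\zeta_t=L_t(\pi_t,\mu),\qquad\widehat g_t=\iint\Psi(y_t;v,v')\,d\mu(v)\,d\rho_t(v').
\]
Then $-L_t(\delta_u\otimes\mu,\rho_t)=\ip{\widehat g_t}{x_t-u}$, $\|\widehat g_t\|\le C$ and $|\zeta_t|\le DC$. The measures $\mu,\pi_t,\rho_t$ are $\F_t$-measurable. By \eqref{eq:key} and the symmetry of $\Psi$ in $(v,v')$, we have $\|\E_t\widehat g_t-g_t\|\le b$. By \eqref{eq:key} again,
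\[
|\E_t\zeta_t|\le\Big|\int\ip{u-x_t}{g_t}\,d\pi_t(u,v)\Big|+Db=Db,
\]
because $x_t$ is the mean of $u$ under $\pi_t$. With $e_t=\E_t\widehat g_t-\widehat g_t$, inequality \eqref{eq:game} now gives
\[
\sum_t\ip{g_t}{x_t-u}\le12DC\sqrt N+2DNb+\sum_t(\E_t\zeta_t-\zeta_t)+\sum_t\ip{e_t}{x_t-u}.
\]
By Fact~\ref{fact:pinelis} and \eqref{eq:mart}, with probability at least $1-6e^{-\Lambda}$ the last two sums are $\lesssim DC\sqrt{N\Lambda}$, uniformly in $u$. Since $C\lesssim nS$ and $b\lesssim nS\sqrt{\Lambda/N}$, this proves \eqref{eq:epoch}.

\emph{Step 3: summing over epochs.} Use \eqref{eq:epoch} with $\Lambda_N=4+\log(T/(N\beta))$ for each power of two $N<T$. The total failure probability is at most $16e^{-4}\beta\le\beta$. Moreover, $n\lesssim\ell_T$ in every epoch and $\sum_N\sqrt{N\Lambda_N}\lesssim\sqrt{T\log(2/\beta)}$. The first round contributes at most $DG$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

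\begin{proof}
Take $G=S=1$ and $\X=[-1,1]$. The case $d>1$ follows by appending zero coordinates. Let $n$ be the largest odd integer with $n^{2n+1}\le\sqrt T$. For large $T$ we have $n\ge32$ and $n\gtrsim\ell_T$. In this proof, a hat denotes the Fourier transform $\widehat\nu(\omega)=\int e^{i\omega x}d\nu(x)$, and $\|\nu\|$ is the total mass of $|\nu|$.

\emph{Step 1: the noise.} The Fej\'er density $(1-\cos32y)/(32\pi y^2)$ has Fourier transform $(1-|\omega|/32)_+$ and mass at most $1/(8\pi)<1/20$ outside $[-1,1]$. Let $P$ be its convolution with $\frac{19}{20}\delta_0+\frac1{20}\mathrm{Cauchy}(n)$, where $n$ is the scale of the centered Cauchy law. We identify $P$ with its density. It satisfies Assumption~\ref{as:noise}, and
\[
\widehat P(\omega)=\big(1-|\omega|/32\big)_+\big(\tfrac{19}{20}+\tfrac1{20}e^{-n|\omega|}\big)
\]
is $n$-Lipschitz and vanishes outside $[-32,32]$. For any probability measure $\mu$ on $[-1,1]$,
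\begin{equation}\label{eq:floor}
(\mu*P)(y)\ge\frac{19}{400}\min_{|a|\le2}\frac n{\pi(n^2+(y-a)^2)}\gtrsim\frac n{n^2+y^2}.
\end{equation}

\emph{Step 2: a perturbation that the noise hides.} Let $\mathcal T_n$ be the Chebyshev polynomial. Since $n$ is odd, $|\mathcal T_n(\sin\vartheta)|=|\sin n\vartheta|$. Hence $|\mathcal T_n(s)|\le\min\{1,n|s|\}$ and $|\mathcal T_n'(s)|\le2n$ for $|s|\le1/2$. By the three-term recurrence, the absolute values of its coefficients sum to at most $3^n$. The odd polynomial
\[
A(s)=\frac{\mathcal T_n(s)^2}{n^2s}=\sum_{k<2n,\ k\text{ odd}}a_ks^k
\]
therefore has $a_1=1$ and $\sum_k|a_k|\le9^n$. With $m(s)=\min\{1,1/(n|s|)\}$, it satisfies $|A(s)|\le m(s)/n$ and $|A'(s)|\le5m(s)$ for $|s|\le1/2$. Define the real signed measures
\[
\lambda=\frac n{64}\big(\delta_{1/(2n)}-\delta_{-1/(2n)}\big),\qquad\nu=\sum_k(-1)^{(k-1)/2}a_k\,\lambda^{*k}.
\]
Then $\nu$ is supported in $[-1,1]$ and $\|\nu\|\le9^n(n/32)^{2n}\le n^{2n}$. Its Fourier transform is $\widehat\nu(\omega)=iA(s(\omega))$, where $s(\omega)=\frac n{32}\sin\frac\omega{2n}$. In particular, $\nu$ has total mass zero and first moment $1/64$.

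For $|\omega|\le32$ we have $|\omega|/128\le|s(\omega)|\le1/2$ and $|s'(\omega)|\le1$. It follows that $|\widehat\nu\widehat P|\lesssim m/n$ and $|(\widehat\nu\widehat P)'|\lesssim m$ almost everywhere. The function $\widehat\nu\widehat P$ is Lipschitz with compact support, and $\int m^2=4/n$. Plancherel's identity gives
\begin{equation}\label{eq:planch}
\int(\nu*P)^2\,dy\lesssim n^{-3},\qquad\int y^2(\nu*P)^2\,dy\lesssim n^{-1}.
\end{equation}

\emph{Step 3: the two instances.} Let $\epsilon=cn/\sqrt T$ with $c\in(0,1]$, so that $\epsilon\|\nu\|\le1$. Draw the gradients independently from one of the probability measures
\[
\mu_\pm=(1-\epsilon\|\nu\|)\delta_0+\epsilon(|\nu|\pm\nu),
\]
whose means are $\pm\epsilon/64$. Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence and using \eqref{eq:floor} and \eqref{eq:planch},
\[
\mathrm{KL}(\mu_+*P\,\|\,\mu_-*P)\le\int\frac{4\epsilon^2(\nu*P)^2}{\mu_-*P}\,dy\lesssim\epsilon^2\int\Big(n+\frac{y^2}n\Big)(\nu*P)^2\,dy\lesssim\frac{\epsilon^2}{n^2}=\frac{c^2}T.
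\]
For a small absolute constant $c$, Fact~\ref{fact:twopoint} gives expected regret at least $\epsilon T/128\gtrsim\sqrt T\,\ell_T$.
\end{proof}

To obtain Remark~\ref{rmk:single}, replace $\mathrm{Cauchy}(n)$ by $\mathrm{Cauchy}(1)$. Then \eqref{eq:planch} still holds, and the lower bound in \eqref{eq:floor} becomes $1/(1+y^2)$. The divergence is $\lesssim\epsilon^2/n$, so we can take $\epsilon=c\sqrt{n/T}$.

\subsection{Proof of Theorem~\ref{thm:noniid}}

\begin{proof}
Let $r=ST^{1/(2+p)}$ and let $\Psi$ be the projection onto the ball of radius $S+r$. By conditional symmetry,
\[
\E[\Psi(y_t)\mid\F_t]=\E\big[\tfrac12\big(\Psi(z_t+g_t)-\Psi(z_t-g_t)\big)\mid\F_t\big].
\]
The integrand equals $g_t$ if $\|z_t\|\le r$, and always has norm at most $S$ because $\Psi$ is $1$-Lipschitz. The conditional bias is therefore at most $S(S/r)^p$. Moreover, $\|\Psi(y_t)\|\le S+\min\{\|z_t\|,r\}$, and integrating the tail bound gives $\E\|\Psi(y_t)\|^2\lesssim S^pr^{2-p}/(2-p)$. Expanding $\|x_{t+1}-u\|^2$ and summing, with $\alpha=\alpha_t$, we get
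\[
\E R_T(u)\lesssim\frac{D^2}\alpha+\frac{\alpha TS^pr^{2-p}}{2-p}+DST\Big(\frac Sr\Big)^p\lesssim\frac{DS}{2-p}\,T^{2/(2+p)}.
\]

For the lower bound, take $G=S=1$ and $\X=[-1,1]$, appending zero coordinates if $d>1$. Let $\lambda=r^{-p}/20$ and let $U$ be uniform on $[-1,1]$. In the instance labeled $\pm$, generate $(g_t,z_t)$ independently in each round as follows. With probability $1-\lambda$, $g_t$ is a uniform sign and $z_t\sim U$ is independent of it. With probability $\lambda$, $g_t=\pm1$ and $z_t$ is centered Gaussian with variance $r^2$.

Given $\F_t$, which contains $g_t$, the law of $z_t$ is either $U$ or a mixture of $U$ and this Gaussian, the latter with weight $2\lambda/(1+\lambda)$. Both laws are symmetric. For $a\ge1$, their mass outside $[-a,a]$ is at most $2\lambda\min\{1,r^2/a^2\}\le2\lambda(r/a)^p=a^{-p}/10$. Hence Assumption~\ref{as:noniid} holds.

We have $\E_\pm g_t=\pm\lambda$. By joint convexity, the Kullback--Leibler divergence between the two laws of $y_1$ is at most $2\lambda/r^2=1/(10T)$. Fact~\ref{fact:twopoint} gives expected regret at least $\lambda T/2=T^{2/(2+p)}/40$.
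\end{proof}

\end{document}
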